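\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\ID}{\operatorname{ID}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Acc}{\operatorname{Acc}}
\newcommand{\Aff}{\mathsf{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
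\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\title{Classical and quantum identification capacities coincide for measurements with a noiseless quantum side channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical identification capacity $C_{\ID}$ of a quantum channel is at least its quantum identification capacity $Q_{\ID}$, a regularized mutual information maximized over inputs of positive coherent information. It is at most the entanglement-assisted capacity $C_E$, the same maximum without the constraint. These bounds determine $C_{\ID}$ only when the constraint costs nothing.

We prove that the constraint is the true limit for every finite-dimensional quantum measurement $\cM$ used together with a noiseless quantum channel of positive rate. We obtain an exact regularized capacity formula, with a strong converse. In particular, $C_{\ID}(\cM\otimes\id_m)=Q_{\ID}(\cM\otimes\id_m)$ for all $m\geq2$. For rank-one measurements whose outcomes are erased at random, the formula is single-letter. We also show that $C_{\ID}$ is not, in general, the larger of $Q_{\ID}$ and the transmission capacity $C$: there are antidegradable channels with $Q_{\ID}=0$, $C<2$ and arbitrarily large $C_{\ID}$.
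\end{abstract}

\tableofcontents

\section{Introduction}

In the identification task of Ahlswede and Dueck \cite{AD}, the receiver has one message in mind and tests whether it was sent. Codes for this task have doubly exponential size, and the best second exponent per channel use is the identification capacity $C_{\ID}$. It equals the transmission capacity $C$ for classical channels \cite{AD,HV} and for classical-quantum channels \cite{Lober,AW}. Quantum inputs change the answer: a noiseless qubit has $C=1$ and $C_{\ID}=2$ \cite{W04}.

Hayden and Winter \cite{HW} found a general source of such gains. They computed the capacity $Q_{\ID}$ for identifying quantum states, which is the regularized mutual information maximized over inputs of \emph{positive coherent information}. By fingerprinting \cite{BCWW}, this is a lower bound on $C_{\ID}$ \cite{W13}. Upper bounds came later, from quantum soft covering \cite{APW}, ellipsoid covering \cite{YBD} and Gaussian mean width \cite{S1}. Most recently, Singh \cite{S2} proved that the entanglement-assisted capacity is a strong converse bound, so that
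\begin{equation}\label{eq:known}
 \max\{C(\cN),Q_{\ID}(\cN)\}\leq C_{\ID}(\cN)\leq C_E(\cN).
\end{equation}
The two ends meet for low-noise channels, for which a maximizer of the mutual information has positive coherent information. Singh also exhibited channels with $C_{\ID}<C_E$, and observed that a large enough noiseless side channel restores equality. Thus $C_{\ID}$ is superadditive.

What happens when the side channel is too small to restore equality? The issue is whether the coherent information constraint limits all identification codes or only those of Hayden and Winter. Their converse for $Q_{\ID}$ uses the linearity of the encoder. A classical identification code is an unstructured list of states, to which that argument does not apply.

\subsection{Our contribution}

All systems in this paper are finite-dimensional. We prove two main results.
\begin{itemize}
\item Let $\cM$ be any measurement channel, assisted by $q>0$ noiseless qubits per use. Its identification capacity is
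\begin{equation}\label{eq:intro}
 2q+\lim_{k\to\infty}\frac1k\sup\bigl\{I(XR:Y^k):\ S(R|XY^k)\leq kq\bigr\},
\end{equation}
and the strong converse holds (Theorem~\ref{thm:main}). Here $X$ labels an ensemble of pure states of a reference $R$ and $k$ inputs, and $Y^k$ denotes the outcomes. It follows that $C_{\ID}=Q_{\ID}$ for $\cM\otimes\id_m$ whenever $m\geq2$ (Corollary~\ref{cor:equal}).
\item The lower bound in \eqref{eq:known} is not tight for all channels. It fails by an unbounded amount for a family of antidegradable channels (Theorem~\ref{thm:switch}).
\end{itemize}

For lossy rank-one measurements, \eqref{eq:intro} is single-letter (Proposition~\ref{prop:lossy}). For example, measure $\C^d$ in one of two mutually unbiased bases, chosen at random, and erase the result with probability $p\in(0,1)$. The capacity is
\begin{equation}\label{eq:bb84}
 2q+\frac{1-p}{2}\Bigl(\log d+\min\Bigl\{\log d,\frac qp\Bigr\}\Bigr).
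\end{equation}
The converse of \cite{S2} is tight for $q\geq p\log d$. For smaller $q>0$ the capacity lies strictly between $C$ and $C_E$. We know of no earlier exact evaluation of $C_{\ID}$ along such a trade-off.

\subsection{Proof techniques}

For the converse we show that every output state has a short approximate description. The starting point is that a dilated state is cheap to describe once the environment's marginal is known, provided that it lies in the range of the Stinespring isometry at most sites. Such states lie near a subspace whose dimension obeys the Hayden--Winter formula (Lemma~\ref{lem:env}). This is where the coherent information constraint enters.

To reach a known environment, we condition on the measurement outcomes one block at a time, and rebuild a state from its conditional states. Listing all conditional states would be too expensive. We construct a mixing channel that leaves only classical correlations with the old outcomes (Lemma~\ref{lem:mix}). After mixing, a random sample whose rate is the Holevo capacity suffices.

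Mixing may push the state out of the range of the isometry. To control this, we give the receiver the environments of a few random sites. The chain rule then shows that the damage is small for almost all blocks. This last device is a form of the pinning argument of \cite{Mon,RT,BH}. Decompositions by conditioning have a classical precedent in \cite{Austin}.

\subsection{Outline}
\begin{itemize}
\item Section~\ref{sec:prelim} contains definitions and the known results that we use.
\item Section~\ref{sec:main} contains the capacity theorem, its single-letter case and the counterexample.
\item Section~\ref{sec:disc} describes what remains open.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Logarithms are binary, $d_A$ is the dimension of $A$, and inverses are taken on supports. A \emph{measurement channel} has the form $\cM(\rho)=\sum_{y\in\cY}\Tr(M_y\rho)\proj y$ for a finite POVM on $A$. We write $\chi$ for its Holevo capacity, the maximum of $I(X:Y)$ over input ensembles. We fix a Stinespring isometry $V:A\to YE$ and put $P=VV^\dagger$. A channel use is called a \emph{site}.

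\subsection{Identification with a side channel}

\begin{definition}
Let $q\geq0$ and $d_Q=\lfloor2^{qn}\rfloor$. An $(n,N,\lambda_1,\lambda_2)$ code for $\cN$ with side rate $q$ consists of states $\rho_1,\dots,\rho_N$ on $A^nQ$ and tests $0\leq D_i\leq\one$ such that the outputs $\omega_i=(\cN^{\otimes n}\otimes\id_Q)(\rho_i)$ satisfy
\[
 \Tr\omega_iD_i\geq1-\lambda_1,\qquad \Tr\omega_iD_j\leq\lambda_2\quad(i\neq j).
\]
The largest such $N$ is $N_{(n,\lambda_1,\lambda_2)}(\cN;q)$. We always assume $\lambda_1,\lambda_2>0$ and $\lambda_1+\lambda_2<1$, and set
\[
 C_{\ID}(\cN)=\inf_{\lambda_1,\lambda_2}\liminf_{n\to\infty}\frac1n\log\log N_{(n,\lambda_1,\lambda_2)}(\cN;0).
\]
\end{definition}

Side rate $\log m$ corresponds to the channel $\cN\otimes\id_m$. The outputs of a code satisfy $\norm{\omega_i-\omega_j}_1\geq2(1-\lambda_1-\lambda_2)$. Hence $N\leq|\cT|$ whenever every output is at trace norm distance less than $1-\lambda_1-\lambda_2$ from a set $\cT$.

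About the blind and visible quantum identification capacities $Q_{\ID}$ and $Q_{\ID,v}$ we need only the following \cite{HW,W13}:
\begin{equation}\label{eq:HW}
 C_{\ID}(\cN)\geq Q_{\ID,v}(\cN)\geq Q_{\ID}(\cN)=\sup_k\frac1k\sup\{I(R:B^k):S(R|B^k)<0\}.
\end{equation}
The inner supremum is over pure inputs on $RA^k$, and is zero if there is no admissible input.

\subsection{The trade-off function}

For $a\geq0$ define
\begin{equation}
 \Gamma_k(a)=\sup\{I(XR:Y^k):S(R|XY^k)\leq a\},
\end{equation}
where $\cM^{\otimes k}$ acts on a state $\sum_xp_x\proj x\otimes\phi_x$, with each $\phi_x$ pure on $RA^k$. Product ensembles and flagged mixtures show that $\Gamma_k(a)$ is superadditive in $(k,a)$, and nondecreasing and concave in $a$. Taking $R$ trivial on one site gives
\begin{equation}\label{eq:super}
 \Gamma_{k+1}(a)\geq\Gamma_k(a)+\chi .
\end{equation}
Since $\Gamma_k\leq k\log|\cY|$, the limit
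\[
 \gamma(a)=\lim_{k\to\infty}\frac1k\Gamma_k(ka)=\sup_k\frac1k\Gamma_k(ka)
\]
exists. It is nondecreasing and concave, hence continuous for $a>0$.

\begin{lemma}\label{lem:side}
Let $b\geq0$. If a possibly mixed state on $RA^kW$ satisfies $S(R|Y^kW)\leq b$ after $\cM^{\otimes k}$, then
$I(R:Y^kW)\leq2\log d_W+\Gamma_k(\log d_W+b)$.
\end{lemma}
\begin{proof}
Let $X$ label a decomposition into pure states, and use $RW$ as the reference. Then $I(R:Y^kW)\leq2\log d_W+I(XRW:Y^k)$ and $S(RW|XY^k)\leq S(RW|Y^k)\leq b+\log d_W$.
\end{proof}

\subsection{Continuity and recovery}

We use four standard facts.

\smallskip\noindent\textbf{(F1)} The conditional entropy $S(A|B)$ has a concave modulus of continuity in trace norm that depends only on $d_A$ \cite{AF,W16}.

\smallskip\noindent\textbf{(F2)} The \emph{affinity} $\Aff(\theta,\tau)=\Tr\theta^{1/2}\tau^{1/2}$ is monotone in each argument and does not decrease under partial trace. The Powers--St\o rmer inequality $\norm{\theta^{1/2}-\tau^{1/2}}_2^2\leq\norm{\theta-\tau}_1$ gives $\Aff\geq1-\frac12\norm{\theta-\tau}_1$ for states. It also has the following consequence. If $\omega,\omega'\geq0$ have trace at most one and $0\leq\theta\leq\omega$, then some $0\leq\theta'\leq\omega'$ satisfies $\norm{\theta-\theta'}_1\leq2\norm{\omega-\omega'}_1^{1/2}$. To see this, write $\theta=\omega^{1/2}Z\omega^{1/2}$ with $0\leq Z\leq\one$ and replace $\omega$ by $\omega'$.

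\smallskip\noindent\textbf{(F3)} On operators supported on a state $\sigma$, put $\langle Z,Z'\rangle_\sigma=\Tr Z^\dagger\sigma^{-1/2}Z'\sigma^{-1/2}$. Then $\norm Z_1\leq\norm Z_\sigma$. A channel $\cE$ is a contraction from $\norm\cdot_\sigma$ to $\norm\cdot_{\cE(\sigma)}$. Its adjoint is the Petz channel $\cE^\sharp$, which maps $\cE(\sigma)$ to $\sigma$ \cite{Petz}. As for any contraction,
\begin{equation}\label{eq:petz}
 \norm{Z-\cE^\sharp\cE Z}_\sigma^2\leq\norm Z_\sigma^2-\norm{\cE Z}_{\cE(\sigma)}^2 .
\end{equation}

\smallskip\noindent\textbf{(F4)} For every state $\theta_{YB}$ there is a channel $\cR:B\to YB$ with $\cR(\theta_B)=\theta_{YB}$ such that every extension satisfies $\norm{\theta_{YBG}-\cR(\theta_{BG})}_1\leq2\sqrt{I(Y:G|B)}$. This is \cite[Theorem 2.1 and Remark 2.3]{SFR} combined with the Fuchs--van de Graaf inequality.

\section{Main results}\label{sec:main}

\subsection{Four lemmas}

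The first lemma adapts the mechanism of the Hayden--Winter converse to sets of states with no linear structure.

\begin{lemma}[Fixed environment]\label{lem:env}
For every $\eps>0$ there is $\eta>0$, depending only on $\eps$ and $V$, such that the following holds for large $n$. Let $k\leq n$, $B=Y^kW$ and $F=E^kR$, with $\log d_W,\log d_R=O(n)$. Let $\sigma$ be a state on $F$, and put $\nu(\xi)=\frac1n\sum_{i\leq k}\Tr\xi(\one-P_i)$. There is a subspace $\mathcal W\subseteq BF$ with
\[
 \log\dim\mathcal W\leq2\log d_W+\Gamma_k(\log d_W+\eps n)+\eps n
\]
such that every vector $x$ with $\Tr_B\proj x\leq n^3\sigma$ satisfies
\[
 \operatorname{dist}(x,\mathcal W)^2\leq2\nu(\proj x)/\eta+2/n .
\]
\end{lemma}

\begin{proof}
Let $\log D=2\log d_W+\Gamma_k(\log d_W+\eps n)+\eps n/2$. We claim that for every mixture $\xi$ of such vectors, the spectral projector $\Pi=\{\xi\geq1/D\}$ satisfies
\begin{equation}\label{eq:tail}
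 \Tr\xi(\one-\Pi)\leq\nu(\xi)/\eta+1/n.
\end{equation}
Note that $\Tr\Pi\leq n^3D$. By the minimax theorem, a single operator $0\leq\Pi\leq\one$ with $\Tr\Pi\leq n^3D$ then satisfies \eqref{eq:tail} for all $\xi$. The range of $\{\Pi\geq1/2\}$ is the required subspace.

Suppose that \eqref{eq:tail} fails, and let $\zeta$ be the normalization of $\xi(\one-\Pi)$. Then
\[
 \zeta\leq n\xi,\qquad\nu(\zeta)\leq\eta,\qquad S(BF)_\zeta\geq\log D-\log n.
\]
Consider the commuting observables $H_B=-\log\frac12(\zeta_B+\one/d_B)$ and $H_F=-\log\frac12(\sigma+\one/d_F)$, whose spectra lie in $[0,O(n)]$. For an integer $r$, the projector $\{H_B\leq r\}$ has rank at most $2^r$. On the range of $\{H_F>r-1+\sqrt n\}$ we have $\sigma\leq2^{2-r-\sqrt n}$. So the product of these two projectors has expectation at most $4n^32^{-\sqrt n}$ in each $x$. Summing over $r$, the event $H_F-H_B>\sqrt n$ has probability $O(n^52^{-\sqrt n})$ in $\zeta$. Since $S(F)_\zeta\leq\Tr\zeta H_F$ and $S(B)_\zeta\geq\Tr\zeta H_B-1$,
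\[
 S(F)_\zeta-S(B)_\zeta\leq\sqrt n+2 .
\]

At each site in turn, measure $P_i$, and on failure replace $Y_iE_i$ by a fixed state in the range of $P$. This moves the state by at most $2\sqrt{\nu_i}$ in trace distance, where $\nu_i=\Tr\zeta(\one-P_i)$, and it preserves the marginal off site $i$. By (F1) and concavity, for small enough $\eta$ each of $S(B)$, $S(F)$ and $S(BF)$ changes by at most $\eps n/8$ in total.

The new state is the image under $V^{\otimes k}$ of a state on $A^kWR$. Purify it by $R'$. Then $S(R'|B)=S(F)-S(B)\leq b:=\sqrt n+2+\eps n/4$, and Lemma~\ref{lem:side} gives
\[
 \log D-\log n-\frac{\eps n}8\leq S(R')=I(R':B)+S(R'|B)\leq2\log d_W+\Gamma_k(\log d_W+b)+b.
\]
For large $n$ this contradicts the definition of $D$.
\end{proof}

The second lemma converts a known state into a related one by an operator that ignores the next system in a chain. Estimates of this type arise in the stability theory of data processing \cite{Petz,CV}.

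\begin{lemma}[Alignment]\label{lem:align}
Let $\theta,\tau\geq0$ have trace at most one on $BG_1\cdots G_\mu$, with marginals $\theta_s,\tau_s$ on $B_s=BG_1\cdots G_s$.
\begin{itemize}
\item[(a)] If $\theta\leq\tau$, the contractions $K_s=\theta_s^{1/2}\tau_s^{-1/2}$ satisfy $K_s\tau_sK_s^\dagger=\theta_s$ and
\[
 \frac1\mu\sum_{s=0}^{\mu-1}\norm{K_s\tau_{s+1}K_s^\dagger-\theta_{s+1}}_1\leq\alpha_\mu
\]
for a universal sequence $\alpha_\mu\to0$.
\item[(b)] If $\Aff(\theta,\tau)\geq c$, there are $s<\mu$ and an operator $K$ on $B_s$ such that $\norm K_\infty=O(1+\log d_{B_s})$, $K\tau_sK^\dagger\leq\theta_s$ and $\Tr K\tau_sK^\dagger\geq c^4/4$. Moreover, $K\tau_{s+1}K^\dagger$ has weight at most $1/\mu$ outside the support of $\theta_{s+1}$.
\end{itemize}
These operators are block diagonal in any register on which $\theta$ and $\tau$ are classical.
\end{lemma}

\begin{proof}
Take spectral decompositions $\theta_s=\sum_aa\Pi_a$ and $\tau_s=\sum_bb\Pi'_b$. For $\lambda>0$, the function $\norm{\theta_s^{1/2}(\one-K)}_2^2+\lambda\norm{K\tau_s^{1/2}}_2^2$ is minimized by
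\[
 K_{s,\lambda}=\sum_{a,b}\frac{a}{a+\lambda b}\,\Pi_a\Pi'_b\qquad(0/0:=0).
\]
Call the minimum $f_s\in[0,1]$. The corresponding function at level $s+1$ takes the value $f_s$ at $K_{s,\lambda}\otimes\one$. Expanding that quadratic function about its minimizer gives
\begin{equation}\label{eq:pyth}
 \lambda\norm{(K_{s,\lambda}-K_{s+1,\lambda})\tau_{s+1}^{1/2}}_2^2\leq f_s-f_{s+1}.
\end{equation}
The right side has average at most $1/\mu$.

(a) We have $K_s=\frac1\pi\int_0^\infty K_{s,\lambda}\lambda^{-1/2}d\lambda$. Also $\norm{K_{s,\lambda}\tau_s^{1/2}}_2\leq\min\{1,1/\lambda\}$, because $\Tr\theta_s^2\tau_s^{-1}\leq1$. Hence the average of $\norm{K_s\tau_{s+1}^{1/2}-\theta_{s+1}^{1/2}}_2$ is at most
\[
 \frac1\pi\int_0^\infty\min\{(\lambda\mu)^{-1/2},2,2/\lambda\}\,\lambda^{-1/2}\,d\lambda .
\]
This tends to zero by dominated convergence. Let $\alpha_\mu$ be twice its value.

(b) Take $\lambda=1$, an $s$ with $f_s-f_{s+1}\leq1/\mu$, and $K=K_{s,1}$. The range of $K_{s+1,1}$ lies in the support of $\theta_{s+1}$, so \eqref{eq:pyth} gives the last assertion. Next, $K\tau_s^{1/2}=\theta_s^{1/2}Z$ with
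\[
 Z=\sum_{a,b>0}\frac{\sqrt{ab}}{a+b}\,\Pi_a\Pi_b'=\int_{\mathbb R}\theta_s^{it}\tau_s^{-it}\frac{dt}{2\cosh\pi t}.
\]
Thus $\norm Z_\infty\leq1/2$ and $K\tau_sK^\dagger\leq\theta_s$. Since $f_s=\sum\frac{ab}{a+b}\Tr\Pi_a\Pi'_b$, two uses of Cauchy--Schwarz give $c^2/2\leq\Aff(\theta_s,\tau_s)^2/2\leq f_s\leq\norm{K\tau_s^{1/2}}_2$. Finally, $K$ is the average over $u\in[0,1]$ of $\sum_{au>b(1-u)}\Pi_a\Pi_b'$. Each such sum is a triangular truncation of a unitary matrix, so its norm is $O(1+\log d_{B_s})$ \cite{KP}.
\end{proof}

For a state classical on $Y$, let $\Acc(Y:B)$ be the largest mutual information between $Y$ and the outcome of a measurement on $B$.

\begin{lemma}[Mixing]\label{lem:mix}
For every $\eps>0$ there are constants $M_0,c_1$, depending only on $\eps,|\cY|,d_E$, with the following property. Let $\theta=\sum_{b\in\cY^\ell}p_b\proj b\otimes\theta_b$ be a state on $Y_1\cdots Y_\ell B$, and put $B_l=Y_{l+1}\cdots Y_\ell B$. There is a channel $\Psi$ on $B_0$, with at most $(|\cY|+1)^{(M_0+2)\ell}$ Kraus operators, such that $\Psi(\theta)=\theta$ and:
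\begin{itemize}
\item[(a)] for every extension $\xi$ of $\theta$ to $B_0E$ and every channel $\cR$ with $\cR(\theta_B)=\theta$,
\[
 \norm{\Psi(\xi)-\xi}_1\leq c_1\norm{\cR(\xi_{BE})-\xi}_1^{1/2};
\]
\item[(b)] the ensemble $\{p_b,\Psi(\proj b\otimes\theta_b)\}$ has Holevo information at most $\eps\ell+\sum_l\Acc(Y_l:B_l)_\theta$.
\end{itemize}
The Kraus operators are block diagonal in any register of $B$ on which $\theta$ is classical.
\end{lemma}

\begin{proof}
Unmarked norms and inner products are those of (F3), for the appropriate marginal or image of $\theta$. Let $\pi_l:B_{l-1}\to B_l$ trace out $Y_l$, let $\pi=\pi_\ell\cdots\pi_1$, and let $\Phi_l=\pi_l\pi_l^\sharp$, a positive semidefinite contraction. For integers $M_l\leq M_0$ chosen below, set
\[
 \Psi=\pi^\sharp\,(\Phi_\ell^{M_\ell}\pi_\ell)\cdots(\Phi_1^{M_1}\pi_1).
\]
Each Petz channel is completed off the support by one extra Kraus operator. Then $\Psi(\theta)=\theta$, and the assertions about Kraus operators hold. In particular $\Phi_l$ does not change the values of $Y_{l+1},\dots,Y_\ell$.

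(a) We argue as in noncommutative union bounds \cite{Sen}. Let $0\leq Z\leq\theta$, with marginals $Z_l$. Define $e_0=0$ and $e_l=\Phi_l^{M_l}\pi_l(Z_{l-1}+e_{l-1})-Z_l$. Consider a pair of singular vectors of $\pi_l$ with singular value $s$. If $e$ and $z$ are the coordinates of $e_{l-1}$ and $Z_{l-1}$, the coordinate of $e_l$ is $s^{2M_l+1}e-s(1-s^{2M_l})z$. For $s<1$, Cauchy--Schwarz bounds its squared modulus by
\[
 |e|^2+\frac{s^2(1-s^{2M_l})^2}{1-s^{4M_l+2}}|z|^2\leq|e|^2+M_0(1-s^2)|z|^2,
\]
and the final bound also holds for $s=1$. Therefore $\norm{e_l}^2\leq\norm{e_{l-1}}^2+M_0(\norm{Z_{l-1}}^2-\norm{Z_l}^2)$. With $\Delta=\norm Z^2-\norm{\pi Z}^2$, telescoping and \eqref{eq:petz} give
\[
 \norm{\Psi Z-Z}_1\leq(\sqrt{M_0}+1)\sqrt\Delta .
\]
The operator $Z'=\cR\pi Z$ satisfies $0\leq Z'\leq\theta$ and $\norm{Z'}\leq\norm{\pi Z}$. Hence
\[
 \Delta\leq\Tr(Z-Z')\,\theta^{-1/2}(Z+Z')\theta^{-1/2}\leq2\norm{Z-Z'}_1.
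\]
Apply these bounds to $Z=\Tr_E(\xi F_a)$, where $\{F_a\}$ is a fixed informationally complete POVM on $E$. Reconstructing $\Psi(\xi)-\xi$ from these components costs a factor depending only on $d_E$.

(b) Keep a copy of the initial string $b$. The chain rule bounds the Holevo information by $\sum_lI(b_l:b_{>l}B')$, where $B'$ is the system just before $\pi^\sharp$. Just before $\pi_l$, the state is $\theta_{B_{l-1}}$ and $Y_l\cdots Y_\ell$ still hold their initial values. By data processing, the $l$th term is at most $I(Y_l:B_l)$ evaluated in $\Phi_l^{M_l}(\theta_{Y_lB_l})$. It remains to choose $M_l$ so that this is at most $\Acc(Y_l:B_l)_\theta+\eps$.

Drop the index $l$ and write $\theta_{Y_lB_l}=\sum_y\proj y\otimes\vartheta_y$. The sequence $g(k)=\sum_y\langle\vartheta_y,\Phi^k\vartheta_y\rangle$ is nonincreasing and lies in $[0,1]$. Starting from $Y^{(0)}=Y_l$, apply $\pi_l^\sharp$ repeatedly, producing classical symbols $Y^{(1)},Y^{(2)},\dots$. On input $Z$, the next symbol is $y$ with probability $\langle\vartheta_y,Z\rangle$. By stationarity,
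\[
 \Pr[Y^{(a)}=Y^{(a')}]=g(|a-a'|-1)\qquad(a\neq a').
\]
Let $X$ be the empirical distribution of $Y^{(M+1)},\dots,Y^{(2M)}$. It is the outcome of a measurement $\cE$ performed after $\Phi^M$. For every $k$,
\begin{align*}
 \sum_y\norm{\cE\Phi^M\vartheta_y}^2=\E\sum_y\Pr[Y^{(0)}=y|X]^2&\geq2\,\E X(Y^{(0)})-\E\sum_yX(y)^2\\
 &\geq2g(2M)-g(k)-\frac{2k+1}M .
\end{align*}
Since $\sum_y\norm{\Phi^M\vartheta_y}^2=g(2M)$, inequality \eqref{eq:petz} yields
\begin{equation}\label{eq:decay}
 \sum_y\norm{\Phi^M\vartheta_y-\cE^\sharp\cE\Phi^M\vartheta_y}_1^2\leq g(k)-g(2M)+\frac{2k+1}M .
\end{equation}
Given $\zeta>0$, set $k_0=1$ and $k_{r+1}=2\lceil3k_r/\zeta\rceil$. Some $r\leq1/\zeta$ has $g(k_r)-g(k_{r+1})\leq\zeta$. With $k=k_r$ and $M=k_{r+1}/2$, the right side of \eqref{eq:decay} is at most $2\zeta$. After the measure-and-prepare channel $\cE^\sharp\cE$, the mutual information is at most $\Acc(Y_l:B_l)_\theta$. By (F1), a small enough $\zeta$ finishes the proof.
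\end{proof}

The last lemma is a weak form of soft covering \cite{AW} that needs only the Holevo information. Its proof follows the pinching method of \cite{SGC}.

\begin{lemma}[Partial covering]\label{lem:cover}
Let $\{p_b,\sigma_b\}$ be an ensemble in dimension $2^{O(n)}$, with average $\theta$ and Holevo information at most $h$. Let $u=\Omega(n)$. The mean $\bar\sigma$ of $\lceil2^{h+2u}\rceil$ independent samples satisfies
\[
 \E\Bigl[1-\tfrac12\norm{\bar\sigma-\theta}_1\Bigr]\geq\tfrac12\Bigl(\frac u{h+u}\Bigr)^2-o(1).
\]
\end{lemma}

\begin{proof}
Rounding eigenvalues gives a full-rank state $\tilde\theta\geq\theta/4$ with $v=O(n)$ distinct eigenvalues. Let $\mathcal P$ be its pinching, and put $\Pi_b=\{\mathcal P(\sigma_b)\leq2^{h+u}\tilde\theta\}$ and $Z_b=\sigma_b\Pi_b$. We have $\E D(\mathcal P(\sigma_b)\|\tilde\theta)\leq h+2$, and the negative part of a log-likelihood ratio has mean at most one. Markov's inequality gives $\Tr\E Z_b\geq1-(h+3)/(h+u)$.

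The pinching inequality gives $\Pi_b\sigma_b\Pi_b\leq v2^{h+u}\tilde\theta$, whence $\Tr Z_b\tilde\theta^{-1}Z_b^\dagger\leq v2^{h+u}$. As $\norm Z_1^2\leq\Tr Z\tilde\theta^{-1}Z^\dagger$, the sample mean $\bar Z$ satisfies $\E\norm{\bar Z-\E Z_b}_1\leq\sqrt{v2^{-u}}=o(1)$. For any projector $D$, Cauchy--Schwarz gives
\[
 \Tr\E Z_b\leq\sqrt{\Tr D\theta}+\sqrt{\Tr(\one-D)\bar\sigma}+\norm{\bar Z-\E Z_b}_1 .
\]
For $D=\{\bar\sigma>\theta\}$, the two traces under the roots sum to $1-\frac12\norm{\bar\sigma-\theta}_1$. Take expectations and use Jensen's inequality.
\end{proof}

\subsection{The capacity theorem}

Fix $q\geq0$ and $\eps>0$, and take $\eta,M_0,c_1$ from the lemmas. Choose $\delta\in(0,1)$ with $\delta\log d_A\leq\eps/2$. Put $c_0=\frac12(\eps/(\chi+3\eps))^2$, and choose $\beta_0>0$ so that
\begin{equation}\label{eq:zeta}
 \zeta:=c_1(8\beta_0)^{1/4}\quad\text{satisfies}\quad6\sqrt{\zeta/\eta}\leq c_0/2 .
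\end{equation}
Only now fix an integer $L\geq4(M_0+3)\log(|\cY|+1)/\eps$. Let $n=L\ell\to\infty$. All error terms are uniform in the input state.

An object that depends on the input is \emph{$\kappa$-simple} if it takes at most $\exp(2^{\kappa+o(n)})$ values. An operator is \emph{$\kappa$-describable} if it is within $o(1)$, in trace norm, of a $\kappa$-simple one. A list of $2^a$ objects, each $\kappa$-simple, is $(\kappa+a)$-simple. Define
\[
 \kappa_{j,k}=2(q+\eps)n+\Gamma_{j\ell}\bigl((q+2\eps)n\bigr)+\eps n+4\eps j\ell+k\ell\log|\cY| .
\]
By \eqref{eq:super},
\begin{equation}\label{eq:prices}
 \kappa_{j,k}\geq\kappa_{j-1,k}+\ell(\chi+4\eps),\qquad\kappa_{j,k+1}\geq\kappa_{j-1,k}+\ell\log|\cY|.
\end{equation}
The index $k$ will count the blocks at which we pay the second price instead of the first.

Split the sites into blocks $\Lambda_1,\dots,\Lambda_L$ of size $\ell$, and let $J_j=\Lambda_1\cup\dots\cup\Lambda_j$. For a set $U$ of \emph{opened} sites, the channel $\cM_{j,U}$ has input $A_{J_j\cup U}Q$. It measures the sites in $J_j\setminus U$ and transmits $A_UQ$ unchanged. For $2\leq a\leq j$, let $H_a(\rho,U)$ be the entropy of $Y_{\Lambda_a\setminus U}$ conditioned on the rest of $\cM_{j,U}(\rho)$. Put
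\[
 \beta_a(\rho,U)=\E_{i\in J_{a-1}}\bigl[H_a(\rho,U)-H_a(\rho,U\cup\{i\})\bigr],
\]
with $i$ uniform. This is what one more opened site reveals about block $a$.

\begin{proposition}\label{prop:ind}
For each $1\leq j\leq L$ there are random sets $T_{j,2},\dots,T_{j,j}\subseteq J_{j-1}$, whose laws depend on neither $\rho$ nor $U$, with the following property. If $|U|\leq\delta n+(L-j)\sqrt n$, then $\cM_{j,U}(\rho)=\sum_{k=0}^{j-1}\omega^k$, where $\omega^k\geq0$ is $\kappa_{j,k}$-describable and
\begin{equation}\label{eq:count}
 \sum_kk\Tr\omega^k\leq\sum_{a=2}^j\Bigl(\frac2L+\frac{\E\beta_a(\rho,U\cup T_{j,a})}{\beta_0}\Bigr)+o(1).
\end{equation}
\end{proposition}

\begin{proof}
For $j=1$ the output dimension is at most $2^{(q+\eps)n}$, and a net of the whole state space suffices. Let $j\geq2$ and $\Lambda=\Lambda_j\setminus U$, and write the output system as $Y_\Lambda B$. The outcome $Y_\Lambda=b$ has probability $p_b$ and leaves an input $\rho_b$ for $\cM_{j-1,U}$.

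Put $c=\frac14(c_0^2/8L)^4$ and choose a constant $r_0$ with $(1-c)^{r_0}\leq1/L$. Let $\mu=\lceil\log n\rceil$ and $t_*=(2r_0+1)\mu$. Draw $i_1,\dots,i_{t_*}$ independently and uniformly from $J_{j-1}$. Let the register $G_s$ hold the classical index $i_s$ and the environment $E_{i_s}$. If $i_s\in U\cup\{i_1,\dots,i_{s-1}\}$, it holds a fixed pure state in place of the environment. Write $B_s=BG_1\cdots G_s$. We obtain states $\Omega_s(\rho_b)$ on $B_s$ and
\[
 \Omega_s(\rho)=\sum_bp_b\proj b\otimes\Omega_s(\rho_b)\quad\text{on }Y_\Lambda B_s .
\]
We call $s$ the \emph{level}, and a subscript $s$ denotes the marginal at that level. By construction,
\begin{equation}\label{eq:beta}
 I(Y_\Lambda:G_{s+1}|B_s)_{\Omega_{s+1}(\rho)}=\E\beta_j(\rho,U\cup\{i_1,\dots,i_s\}).
\end{equation}
For an operator $\xi\geq0$ at level $s+1$, let its \emph{defect} $\hat\nu(\xi)$ be the weight of the event that $i_{s+1}$ is a newly opened site and that the test $P$ fails there. Every operator dominated by a multiple of some $\Omega_{s+1}(\tau)$ has defect zero.

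\medskip\noindent\emph{Step 1: compression relative to a known input.}
Let $\tau$ be an input of $\cM_{j,U}$ or $\cM_{j-1,U}$, and let $s<t_*$. Fix an auxiliary system $W_0$ of dimension $(|\cY|+1)^{(M_0+2)\ell}$. Let $K$ map the space of $\Omega_s(\tau)$ to $Y_\Lambda B_sW_0$, be block diagonal in the indices, and satisfy $\norm K_\infty^2\leq n^3$. Put $\xi=K\Omega_{s+1}(\tau)K^\dagger$. We claim that there is a set $\cT(\tau,s)$ of positive operators, independent of $K$ and of size at most $\exp(2^{\kappa_{j-1,0}+o(n)})$, such that in trace norm
\begin{equation}\label{eq:compress}
 \operatorname{dist}\bigl(K\Omega_s(\tau)K^\dagger,\cT(\tau,s)\bigr)\leq3\sqrt{\Tr\xi\,\bigl(\hat\nu(\xi)/\eta+1/n\bigr)}+1/n .
\end{equation}

Purify $\tau$ and apply $V$ at the measured sites, obtaining $\ket\tau$. Fix the indices $i_1,\dots,i_s$, and let $x=K\ket\tau$ for the corresponding block of $K$. As $K$ acts on the receiver's systems, the marginal of $x$ on the remaining systems is at most $n^3$ times that of $\ket\tau$. Apply Lemma~\ref{lem:env} to the unopened sites of $J_{j-1}$, and let $W$ comprise all the receiver's other systems. Our choices of $\delta$ and $L$ give $\log d_W\leq(q+\eps)n$.

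Projecting $x$ onto $\mathcal W$ changes $\proj x$ by at most $2\norm x\operatorname{dist}(x,\mathcal W)$. The average of $\nu(\proj x)$ over the indices is at most $\hat\nu(\xi)$. There are $2^{o(n)}$ index strings, and for each we take a polynomially fine net in the ball of radius $n^{3/2}$ in $\mathcal W$. Cauchy--Schwarz now gives \eqref{eq:compress}. An operator $K$ that does not output $Y_\Lambda$ or $W_0$ is padded with a fixed vector.

\medskip\noindent\emph{Step 2: known inputs for the conditional states.}
Given indices forming a set $T$, the state $\Omega_{t_*}(\rho_b)$ is a fixed isometric image of $\cM_{j-1,U\cup T}(\rho_b)$. Apply the induction hypothesis for each index string. This gives $\Omega_{t_*}(\rho_b)=\sum_k\Omega_b^k$, where $\Omega_b^k$ is a $\kappa_{j-1,k}$-describable function of $\rho_b$.

For each possible description, fix one input having that description. In this way we obtain a $\kappa_{j-1,k}$-simple input $\tau_b^k$ such that $\Omega_b^k$ is within $o(1)$ of a positive operator dominated by $\Omega_{t_*}(\tau_b^k)$. Put $\Omega^k=\sum_bp_b\proj b\otimes\Omega_b^k$.

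A \emph{$k$-part at level $t$} is an operator $\theta=\sum_bp_b\proj b\otimes\theta_b$, depending on $\rho$ and classical in the indices, with $0\leq\theta\leq\Omega^k_t$. Let $t\geq\mu$, and let $s$ be uniform in $\{t-\mu,\dots,t-1\}$. By (F2) and Lemma~\ref{lem:align}(a), there are contractions $K_{b,s}$ on $B_s$ such that, for every $b$,
\begin{equation}\label{eq:child}
 \E_s\norm{K_{b,s}\Omega_{s+1}(\tau_b^k)K_{b,s}^\dagger-\theta_{b,s+1}}_1=o(1).
\end{equation}

\medskip\noindent\emph{Step 3: the expensive description.}
For each $b$, choose an $s$ for which the norm in \eqref{eq:child} is $o(1)$. The defect is then $o(1)$, so $\theta_{b,t-\mu}$ is $\kappa_{j-1,k}$-describable by \eqref{eq:compress}. List these descriptions for all $b$, together with the rounded probabilities $p_b$. By \eqref{eq:prices}, $\theta_{t-\mu}$ is $\kappa_{j,k+1}$-describable for every $k$-part $\theta$.

\medskip\noindent\emph{Step 4: the cheap description.}
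Let $\theta$ be a $k$-part at level $t\geq2\mu$. Put $w=\Tr\theta$, $\hat\theta=\theta/w$ and
\[
 \mathcal I(\theta)=w\,\E_sI(Y_\Lambda:G_{s+1}|B_s)_{\hat\theta}=\frac w\mu\,I(Y_\Lambda:G_{t-\mu+1}\cdots G_t|B_{t-\mu})_{\hat\theta}.
\]
We claim that if $w\geq L^{-2}$ and $\mathcal I(\theta)\leq\beta_0w$, then $\theta_{t-2\mu}$ dominates a $\kappa_{j,k}$-describable $k$-part of trace at least $cw$.

Apply Lemma~\ref{lem:align}(a) to $\theta\leq\Omega_t(\rho)$, obtaining operators $K_s$. By Markov's inequality, one value of $s$ has all of the following properties:
\begin{itemize}
\item $I(Y_\Lambda:G_{s+1}|B_s)_{\hat\theta}\leq2\beta_0$;
\item the norms in \eqref{eq:child} have $p_b$-average $o(1)$;
\item $\xi=K_s\Omega_{s+1}(\rho)K_s^\dagger/w$ is within $o(1)$ of $\hat\theta_{s+1}$.
\end{itemize}
Let $\Psi$ be the mixing channel of $\hat\theta_s$, and let $\cR$ be its recovery channel from (F4). Then $\cR$ recovers $\xi$ from $\Tr_{Y_\Lambda}\xi$ to within $2\sqrt{2\beta_0}+o(1)$. Conditioned on each value of $i_{s+1}$, the state $\xi$ is an extension of $\hat\theta_s$ by a single system $E$. Lemma~\ref{lem:mix}(a) and Jensen's inequality give $\norm{\Psi(\hat\theta_{s+1})-\hat\theta_{s+1}}_1\leq\zeta+o(1)$. Hence
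\begin{equation}\label{eq:defect}
 \hat\nu\bigl(\Psi(\hat\theta_{s+1})\bigr)\leq\zeta+o(1).
\end{equation}

Let $\hat p_b=p_b\Tr\theta_b/w$ and $\sigma_b=\Psi(\proj b\otimes\theta_{b,s})/\Tr\theta_b$. This ensemble has average $\hat\theta_s$. To bound its Holevo information, apply Lemma~\ref{lem:align}(a) to $\theta_s\leq\Omega_s(\rho)$ along the chain that adds the symbols of $Y_\Lambda$ to $B_s$, last symbol first. The marginal of $\hat\theta_s$ on $Y_lY_{>l}B_s$ is thereby approximated by a state obtained from $\Omega_s(\rho)$ by an operator on $Y_{>l}B_s$ alone. The errors sum to $o(n)$ over $l$.

In each approximating state, $Y_l$ is the outcome of $\cM$ applied to a state on $A_lY_{>l}B_s$. A measurement on $Y_{>l}B_s$ prepares an ensemble on $A_l$, so the accessible information is at most $\chi$. By (F1) and Lemma~\ref{lem:mix}(b), the Holevo information of $\{\hat p_b,\sigma_b\}$ is at most $h=\ell(\chi+2\eps)$ for large $n$.

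Next apply \eqref{eq:compress} to $\tau_b^k$, taking for $K$ the operator $\ket b\otimes K_{b,s}$ followed by a Stinespring isometry of $\Psi$. Trace out $W_0$ and normalize. This gives $\kappa_{j-1,k}$-simple states $\sigma'_b$. By \eqref{eq:defect}, Cauchy--Schwarz and \eqref{eq:zeta},
\[
 \sum_b\hat p_b\norm{\sigma_b-\sigma_b'}_1\leq6\sqrt{\zeta/\eta}+o(1)\leq c_0/2+o(1).
\]
Use Lemma~\ref{lem:cover} with $u=\eps\ell$. Some mean $\bar\sigma$ of $\lceil2^{\ell(\chi+4\eps)}\rceil$ of the states $\sigma_b'$ satisfies $1-\frac12\norm{\bar\sigma-\hat\theta_s}_1\geq c_0/2$. By \eqref{eq:prices} and (F2), $\bar\sigma$ is $\kappa_{j,k}$-simple and
\[
 \Aff(\bar\sigma_{t-\mu},\hat\theta_{t-\mu})\geq c_0/2 .
\]

We now replace $\bar\sigma$ by the output of an actual input. Among the inputs that lead to a given $\bar\sigma$, choose a maximal family whose states $\hat\theta_{t-\mu}$ have pairwise affinity at most $c_0^2/8$. Suppose it has $f$ members. The sum of their square roots has squared Hilbert--Schmidt norm at least $f^2c_0^2/4$ and at most $f+f^2c_0^2/8$. Thus $f\leq8/c_0^2$.

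By maximality, our $\hat\theta_{t-\mu}$ has affinity at least $c_0^2/8$ with the state of some member $\tau$. That state is dominated by $L^2\Omega_{t-\mu}(\tau)$. So $\tau$ is a $\kappa_{j,k}$-simple input with
\[
 \Aff\bigl(\hat\theta_{t-\mu},\Omega_{t-\mu}(\tau)\bigr)\geq c_0^2/(8L).
\]
Lemma~\ref{lem:align}(b) gives a level $s'\in[t-2\mu,t-\mu)$ and an operator $K$ of norm $O(n)$ such that $K\Omega_{s'}(\tau)K^\dagger\leq\hat\theta_{s'}$, with trace at least $c$. The defect of $K\Omega_{s'+1}(\tau)K^\dagger$ is at most $1/\mu$. By \eqref{eq:compress}, $K\Omega_{s'}(\tau)K^\dagger$ is $\kappa_{j,k}$-describable. Multiplying by $w$ and passing to level $t-2\mu$ proves the claim.

\medskip\noindent\emph{Step 5: iteration.}
Start with the remainders $\theta^k=\Omega^k$ at level $t_*$, and perform $r_0$ rounds. Each round lowers the level by $2\mu$ and subtracts the part supplied by Step 4 whenever that step applies. In either case, a remainder of trace $w$ is left with trace at most
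\[
 (1-c)w+c\bigl(L^{-2}+\mathcal I(\theta^k)/\beta_0\bigr).
\]
The remainders and the sum of the removed parts decompose $\Omega_t(\rho)$ into at most $L$ pieces. Conditioning on the label of the piece raises a conditional mutual information by at most $\log L$. Therefore $\sum_k\mathcal I(\theta^k)\leq\bar\beta_r+(\log L)/\mu$, where $\bar\beta_r$ is the average of \eqref{eq:beta} over $s\in[t-\mu,t)$ in round $r$.

The total remaining trace thus obeys $w_{r+1}\leq(1-c)w_r+c(1/L+\bar\beta_r/\beta_0)+o(1)$. Choose $r<r_0$ with probability proportional to $c(1-c)^{r_0-1-r}$, then $s$ uniformly as above, and put $T_{j,j}=\{i_1,\dots,i_s\}$. These geometric weights sum to at most one, so
\begin{equation}\label{eq:rest}
 w_{r_0}\leq\frac2L+\frac{\E\beta_j(\rho,U\cup T_{j,j})}{\beta_0}+o(1).
\end{equation}

The final remainders are at level $\mu$, and Step 3 applies to them. Pass to level zero. Let $\omega^k$ be the sum of the parts removed from $\Omega^k$ and the final remainder of $\Omega^{k-1}$. Then $\omega^k$ is $\kappa_{j,k}$-describable, and $\sum_kk\Tr\omega^k=\sum_kk\Tr\Omega^k+w_{r_0}$.

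For $a<j$, put $T_{j,a}=\{i_1,\dots,i_{t_*}\}\cup T_{j-1,a}$, the two sets being independent. Since $Y_\Lambda$ is classical, $\sum_bp_b\beta_a(\rho_b,U\cup T)=\beta_a(\rho,U\cup T)$ for $T\subseteq J_{j-1}$. The induction hypothesis and \eqref{eq:rest} now give \eqref{eq:count}.
\end{proof}

\begin{theorem}[Capacity of a measurement with a quantum side channel]\label{thm:main}
Let $\cM$ be a finite-dimensional measurement channel and let $q>0$. For all $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$,
\begin{equation}
 \lim_{n\to\infty}\frac1n\log\log N_{(n,\lambda_1,\lambda_2)}(\cM;q)=2q+\gamma(q).
\end{equation}
For $q=0$, the corresponding limit superior is at most $\gamma(0^+)=\lim_{a\downarrow0}\gamma(a)$.
\end{theorem}

\begin{proof}
\emph{Converse.} Code sizes are monotone in $n$, so we may assume that $L$ divides $n$. Apply Proposition~\ref{prop:ind} with $j=L$. The entropy $H_a(\rho,U)$ lies in $[0,\ell\log|\cY|]$ and is nonincreasing in $U$. Indeed, opening a site strengthens the conditioning, and for a site in $\Lambda_a$ it also removes a classical symbol from the target.

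Let $U_v$ consist of $v$ independent uniform sites, with $v$ uniform in $\{0,\dots,\lceil\delta n\rceil-1\}$. A further site falls in $J_{a-1}$ with probability $(a-1)/L$. Telescoping over $v$ gives, for every fixed $T$,
\[
 \E\beta_a(\rho,U_v\cup T)\leq\frac L{a-1}\cdot\frac{\ell\log|\cY|}{\delta n}=\frac{\log|\cY|}{\delta(a-1)} .
\]
So for every $\rho$, some $U$ with $|U|\leq\delta n$ satisfies
\[
 \sum_kk\Tr\omega^k\leq2+\frac{(1+\ln L)\log|\cY|}{\delta\beta_0}+o(1).
\]
The constants $\delta$ and $\beta_0$ do not depend on $L$. Hence the terms with $k>\sqrt L$ have total trace $O(\log L/\sqrt L)$. Discard them, specify $U$ with $n$ bits, and apply $\cM$ at the opened sites.

For large $L$, every output of $\cM^{\otimes n}\otimes\id_Q$ is therefore at distance less than $1-\lambda_1-\lambda_2$ from a $\kappa_{L,\lfloor\sqrt L\rfloor}$-simple operator. It follows that
\[
 \limsup_{n\to\infty}\frac1n\log\log N_{(n,\lambda_1,\lambda_2)}(\cM;q)\leq2q+\gamma(q+2\eps)+7\eps+\frac{\log|\cY|}{\sqrt L}.
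\]
Let $L\to\infty$ and then $\eps\to0$.

\emph{Achievability.} This part is an application of \eqref{eq:HW}. Fix $0<a<q$ and an ensemble $\{p_x,\phi_x\}$ on $k$ sites with $S(R|XY^k)\leq ka$. For the classical channel $x\mapsto Y^k$, take codes $\mathcal C$ of length $r$ with vanishing error, codeword types tending to $p$, and rate tending to $I(X:Y^k)$. Use the pure input $|\mathcal C|^{-1/2}\sum_{\mathbf x\in\mathcal C}\ket{\mathbf x}\ket{\phi_{\mathbf x}}$, with reference $R'=(\mathbf x,R^r)$.

Dephasing $\mathbf x$ cannot increase $I(R':Y^{kr})$ or decrease $S(R'|Y^{kr})$. So Fano's inequality gives
\[
 I(R':Y^{kr})\geq rI(XR:Y^k)-o(r),\qquad S(R'|Y^{kr})\leq rka+o(r).
\]
Send half of a maximally entangled state through a noiseless channel of dimension $\lfloor2^{qkr}\rfloor$. For large $r$ the total coherent information is positive. Applying \eqref{eq:HW} to this block channel achieves the rate $2q+I(XR:Y^k)/k-o(1)$ per site. Optimize, and let $a\uparrow q$.
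\end{proof}

The achievability proof bounds $Q_{\ID}$ itself, which gives the following.

\begin{corollary}\label{cor:equal}
For every finite-dimensional measurement channel $\cM$ and every $m\geq2$,
\[
 C_{\ID}(\cM\otimes\id_m)=Q_{\ID,v}(\cM\otimes\id_m)=Q_{\ID}(\cM\otimes\id_m)=2\log m+\gamma(\log m).
\]
\end{corollary}

\subsection{Lossy measurements and superadditivity}

Let $\cM$ have rank-one POVM elements. Let $\cM_p$ report its outcome $Y$ with probability $1-p$, and an erasure symbol otherwise. Define
\[
 \varphi(c)=\sup\{I(X:Y)+S(A|X):\ S(A|X)\leq c\}
\]
over ensembles of mixed states on one copy of $A$. This function is nondecreasing and concave.

\begin{proposition}\label{prop:lossy}
For a rank-one measurement $\cM$, $0<p<1$ and $q\geq0$,
\[
 \lim_{n\to\infty}\frac1n\log\log N_{(n,\lambda_1,\lambda_2)}(\cM_p;q)=2q+(1-p)\,\varphi(q/p).
\]
For the measurement in one of two mutually unbiased bases of $\C^d$, chosen uniformly and reported with the outcome, this equals \eqref{eq:bb84}.
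\end{proposition}

\begin{proof}
We show that $\gamma(a)=(1-p)\varphi(a/p)$ for $\cM_p$. A rank-one outcome leaves a purifying reference in a pure state. So a purified one-site ensemble has conditional entropy $pS(A|X)$ and mutual information $(1-p)(I(X:Y)+S(A|X))$. This gives the lower bound.

For the upper bound, take an ensemble on $k$ sites. Let $Z_u$ reveal each $Y_i$ independently with probability $u$, and let $Z_u^i$ omit site $i$. Suppose $S(R|XZ_{1-p})\leq ka$. Since $S(R|XZ_1)=0$, differentiating in $u$ gives
\[
 \int_{1-p}^1\sum_iI(R:Y_i|XZ_u^i)\,du\leq ka .
\]
Fix $u\geq1-p$ at which the integrand is at most $ka/p$. Put $X_i=XZ_u^i$ and $c_i=I(R:Y_i|X_i)$. Data processing gives
\[
 I(XR:Z_{1-p})=\int_0^{1-p}\sum_iI(XR:Y_i|Z^i_{u'})\,du'\leq(1-p)\sum_i\bigl(I(X_i:Y_i)+c_i\bigr).
\]
We have $c_i\leq S(A_i|X_i)$. Refine $X_i$ by revealing a pure-state decomposition with a suitable probability, so that $S(A_i|X_i)$ becomes $c_i$. This does not decrease $I(X_i:Y_i)$. Hence the $i$th summand is at most $\varphi(c_i)$, and concavity proves the formula for $\gamma$.

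Theorem~\ref{thm:main} settles $q>0$. For $q=0$, its upper bound $(1-p)\varphi(0^+)$ is the Holevo capacity of $\cM_p$, which is achievable by \eqref{eq:known}.

For two unbiased bases, the entropic uncertainty relation \cite{Berta} gives $I(X:Y)\leq\frac12(\log d-S(A|X))$. Equality holds for ensembles made of uniformly chosen basis vectors and the maximally mixed state. Thus $\varphi(c)=\frac12(\log d+\min\{c,\log d\})$.
\end{proof}

For instance, take two unbiased bases with $d=16$ and $p=1/2$. The channel $\cM_p\otimes\id_2$ has $C=2$, $C_{\ID}=7/2$ and $C_E=4$. The identification capacities of its two factors add up to $3$.

\subsection{Identification beyond $C$ and $Q_{\ID}$}

Corollary~\ref{cor:equal}, together with the classical-quantum and low-noise cases, suggests that $C_{\ID}=\max\{C,Q_{\ID}\}$ might always hold. It does not. A sender who knows her codeword can prepare it twice, and the receiver needs only one copy.

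Let $\cS$ be the channel that takes two qubits, delivers one of them chosen uniformly at random, and reports which one it delivered.

\begin{theorem}\label{thm:switch}
Let $d$ be a prime power. Let $\cM$ measure $\C^d$ in one of $d+1$ mutually unbiased bases, chosen uniformly and reported with the outcome. Then $\cN=\cM\otimes\cS$ is antidegradable, $Q_{\ID}(\cN)=0$, and
\[
 C(\cN)\leq1+\log\frac{2d}{d+1}<1+\frac12\log d\leq C_{\ID}(\cN).
\]
\end{theorem}

\begin{proof}
The environment of $\cS$ holds the report and the other qubit, so it simulates $\cS$ by flipping the report. Measurements are also antidegradable. Hence $\cN$ is antidegradable, and $Q_{\ID}(\cN)=0$ by \eqref{eq:HW}.

The basis vectors form a $2$-design, so every outcome distribution satisfies $|\cY|\sum_yp(y)^2\leq2d/(d+1)$. Thus $\chi\leq\log\frac{2d}{d+1}$. Each use of $\cS$ delivers one qubit and an independent report, so $C(\cS)\leq1$. Additivity for entanglement-breaking channels \cite{Shor} gives the bound on $C(\cN)$.

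Fix an integer $m$. We first show that a constant number $n_0$ of uses of $\cS$ can deliver one of two $m$-dimensional systems. Encode each system into $n_0$ qubits by a random isometry, and feed the two strings into the two inputs of $\cS^{\otimes n_0}$. The receiver obtains complementary subsets of the strings. With probability tending to one as $n_0\to\infty$, one subset has size at least $n_0/2+n_0^{1/4}$. By decoupling \cite{HHWY}, the corresponding system can be decoded with expected error tending to zero. So for some $n_0$ and some isometries, the receiver obtains one of the systems with average diamond norm error at most $1/m$, and knows which one.

Let $n$ be even and $D=d^{n/2}$. For each message $i$ and each $x\in\{0,1\}^{n-n_0}$, draw an independent Haar random vector $\psi_{i,x}\in\C^D\otimes\C^m$. To send $i$, choose $x$ uniformly and prepare two copies of $\psi_{i,x}$. Each $\C^D$ factor goes through $n/2$ uses of $\cM$, and the two $\C^m$ factors go through the scheme above. The remaining uses of $\cS$ carry $x$, with each bit placed in both inputs.

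Up to error $1/m$, the receiver holds $x$ and the image of one copy under $\cM^{\otimes n/2}\otimes\id_m$. Since the measurement has rank one, each outcome $y$ leaves $\C^m$ in a pure state $\Pi_{i,x}(y)$. To test for $j$, he measures $\Pi_{j,x}(y)$. (That a side system of constant size suffices for such measurements was noted in \cite{W13}.) In the ideal protocol he accepts with probability
\[
 2^{-(n-n_0)}\sum_x\langle\psi_{i,x}|H_{j,x}|\psi_{i,x}\rangle,\qquad H_{j,x}=\sum_yM_y\otimes\Pi_{j,x}(y),
\]
where $M_y$ now denotes the product POVM. This equals one if $i=j$.

We have $0\leq H_{j,x}\leq\one$ and $\Tr H_{j,x}\leq D$. For $i\neq j$, condition on the vectors of message $j$. The summands are then independent, have mean at most $1/m$, and are subgaussian with variance proxy $O(1/(Dm))$, by concentration on the sphere \cite{Ver}. Their average exceeds $2/m$ with probability at most $\exp(-\Omega(2^{n-n_0}D/m))$. A union bound over pairs gives $\exp(\Omega(2^{n-n_0}D/m))$ messages with both errors at most $3/m$. The rate is $1+\frac12\log d$ for every $m$.
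\end{proof}

\section{Discussion}\label{sec:disc}

For a measurement with a noiseless quantum side channel of positive rate, no identification code beats the Hayden--Winter rate. The constraint that separates their formula from $C_E$ is thus a real limitation, and Proposition~\ref{prop:lossy} shows exactly how noiseless qubits relax it. The resulting trade-off resembles Shor's for transmission with limited entanglement \cite{ShorLE}, with $S(R|XY)$ in the role of the entanglement cost.

The proof uses the classical nature of the noisy output in two places. A state is the direct sum of its conditional states, and the mixing channel can read outcomes without changing them. Lemma~\ref{lem:env} uses neither property. It is natural to ask whether $C_{\ID}=Q_{\ID}$ for every channel of positive quantum capacity. Our argument does not settle this, nor does it determine $C_{\ID}$ for very noisy quantum erasure or depolarizing channels.

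Without a side channel, we obtain only $\chi\leq C_{\ID}(\cM)\leq\gamma(0^+)$ in general. These bounds agree for lossy rank-one measurements but can differ for lossless ones. Theorem~\ref{thm:switch} shows why this boundary is delicate: a bounded number of uses of a channel with zero quantum capacity already allows the rate $\frac12\log d$. A formula valid for all channels must account for this effect.

\end{document}
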